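# Nearly tight bounds on the slope-decomposition algorithm for the LMS line estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least median-of-squares (LMS) line, more generally the least $q$-quantile line, is the center line of the narrowest strip containing a fraction $q$ of $n$ points. The slope-decomposition algorithm of Mount, Netanyahu, Romanik, Silverman and Wu finds it, with quantile error $\varepsilon_q$ and residual error $\varepsilon_r$, in stages that take $O(n\log n)$ time each. They asked why the algorithm is fast when run exactly, even on data that contain no line.

We give upper and lower bounds on the number of stages. Fix $q$, and draw the points independently from a fixed density that is bounded above and locally bounded below on a rectangle or vertical band. The exact algorithm then uses $O(n^{1/2}\log^6 n)$ expected stages, and uniform points in a square require $\Omega((n/\log n)^{1/2})$. Under a smoothness condition, $\Omega((n/\log n)^{1/3})$ stages are always required. The exponent $1/3$ is attained when the optimal strip is unique and nondegenerate, as for Gaussian noise with uniform abscissas.

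In the worst case, for $q\le 1/2$, $nq\ge100$, $\varepsilon_q\le1/20$ and $\varepsilon_r\le1$, the expected number of stages is $\min\{n,\,1/(q\varepsilon_q)^2,\,1/(q^2\varepsilon_q\varepsilon_r)\}$ to within a factor $O(\log^2 n)$. The lower bounds hold for every splitting rule and for a class of pruning tests that includes the original one.

*Keywords:* Least median-of-squares regression; Branch and bound; Lower bounds; Average-case analysis; Cube-root asymptotics

## 1. Introduction

A line fitted to contaminated data should follow the bulk of the points and ignore the rest. The LMS estimator (Rousseeuw, 1984) does so by minimizing the median squared residual.

Let $S$ be a set of $n$ points in the plane. The *strip* with slope $a$, offset $b$ and height $h$ is
$$\sigma(a,b,h)=\{(x,y): b\le y-ax\le b+h\}.$$
Given $0<q<1$ and $0\le\varepsilon_q<1$, put $k=\lceil nq\rceil$ and $k^-=\lceil nq(1-\varepsilon_q)\rceil$. Let $w(a)$ and $w^-(a)$ be the least heights of strips of slope $a$ that contain at least $k$ and $k^-$ points, respectively. Let $\hat w$ and $\hat w^-$ be their minima over $a$. A *hybrid approximation* is a strip of height at most $(1+\varepsilon_r)\hat w$ that contains at least $k^-$ points. Exact LMS is the case $q=1/2$, $\varepsilon_q=\varepsilon_r=0$. Throughout, $0\le\varepsilon_r\le1$ and $1/0=\infty$.

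### 1.1. Algorithms for LMS

The LMS objective can have quadratically many local minima (Steele and Steiger, 1986). Edelsbrunner and Souvaine (1990) minimize it in $O(n^2)$ time. Erickson et al. (2006) give approximation algorithms, as well as lower bounds that are conditional on the hardness of affine degeneracy testing.

Mount et al. (2007) introduced *slope decomposition*, a branch-and-bound search over intervals of slopes. They proved that it uses $O(1/(q\varepsilon_q)^2+\log n)$ stages in expectation. This bound does not involve $\varepsilon_r$ and says nothing about exact computation. In their experiments, however, the exact algorithm was much faster than the quadratic one, and it remained faster on uniform points in a square. They identified an explanation of this as the main gap in their analysis. They also observed that on a noisy line with uniform outliers the number of stages appeared to be $O(\log(1/\varepsilon_q))$.

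### 1.2. Analyzing branch and bound

The cost of certifying the minimum of a Lipschitz function is governed by the sizes of its near-optimal sets (Hansen et al., 1991; Bachoc et al., 2021). The resulting accumulation of cells near a smooth minimum is known as the cluster problem (Du and Kearfott, 1994). We adopt this point of view. We also use the balance between quadratic drift and random fluctuation that underlies the cube-root convergence of LMS (Kim and Pollard, 1990). Our bound on the near-optimal sets is an isolation lemma, in the spirit of Beier and Vöcking (2006).

Branch and bound has also been applied to least trimmed squares (Mount et al., 2016; Meng et al., 2026). We know of no published lower bound or average-case bound for slope decomposition.

### 1.3. Summary of results

Write $\varepsilon=\varepsilon_q+\varepsilon_r$. The table gives the number of stages, with powers of $\log n$ omitted. In the last four rows, $q$ is fixed and the points are drawn independently from a fixed *regular* distribution. This means a density that is bounded above and locally bounded below on a rectangle or vertical band. The other terms are defined in Section 4.

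| Input | Stages |
|---|---|
| Worst case ($q\le\frac12$, $nq\ge100$, $\varepsilon_q\le\frac1{20}$) | $\min\{n,\ 1/(q\varepsilon_q)^2,\ 1/(q^2\varepsilon_q\varepsilon_r)\}$ |
| Any regular distribution | at most $\min\{n^{1/2},\varepsilon^{-1}\}$ |
| Flat, e.g., uniform in a square | $\min\{n^{1/2},\varepsilon^{-1}\}$ |
| Smooth | at least $\min\{n^{1/3},\varepsilon^{-1/2}\}$ |
| Nondegenerate, e.g., Gaussian noise with uniform abscissas | $\min\{n^{1/3},\varepsilon^{-1/2}\}$ |

Up to logarithmic factors, the exact algorithm therefore takes time $n^{3/2}$ on uniform points and $n^{4/3}$ on a line with Gaussian noise. The logarithmic dependence on $1/\varepsilon_q$ suggested by the experiments does not persist for large $n$. The term $1/(q\varepsilon_q)^2$ in the earlier worst-case bound is necessary, while the term $\log n$ can be dropped.

The lower bounds hold even if the optimum is known in advance and the splitting slopes are chosen as well as possible. They apply to the class of methods defined in Section 2.2, and not to arbitrary algorithms for LMS.

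Section 2 describes the algorithm and proves two lemmas about its pruning test. Section 3 treats the worst case. Section 4 introduces the random inputs, and Sections 5 and 6 prove the lower and upper bounds for them.

## 2. Computational methods

We assume general position: the abscissas are distinct, and distinct pairs of points determine distinct slopes.

### 2.1. Duality and slope decomposition

Represent a point $p=(x,y)$ by the dual line $r_p(a)=y-ax$. A *vertex* is a crossing of two dual lines. A *slab* is a closed interval $U$ of slopes, identified with the part of the dual plane above it. Its endpoints are its *sides*, and $|U|$ is its length. The sides $\pm\infty$ are represented by finite slopes so remote that moving them farther changes no comparison.

Let $e_1(a)\le\dots\le e_n(a)$ be the sorted values $r_p(a)$. The *pseudo-level* $L_j$ of a slab is the linear function that agrees with $e_j$ at both sides. For $j\le j'$, the pair $(j,j')$ *counts* every line except those strictly below $L_j$ at both sides and those strictly above $L_{j'}$ at both sides.

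Define $\mathrm{lb}(U)$ as the minimum of $e_{j'}(a)-e_j(a)$ over both sides $a$ and all pairs that count at least $k$ lines. The minimum is attained at a side $a$, the *short side*, by a *witness* $I=[e_j(a),e_{j'}(a)]$. Mount et al. (2007, Lemma 8) show that $\mathrm{lb}(U)\le\min_{a\in U}w(a)$.

The algorithm maintains the *incumbent*, the least height found so far of a strip with at least $k^-$ points. Initially the whole slope axis is one active slab. A *stage* removes an active slab and does one of the following, where $c_0>0$ is a constant.

1. If the slab has at most $c_0n$ interior vertices, it is *swept*. The minimum of $w^-$ over the slab is computed and the incumbent is updated.
2. Otherwise it is *split* at the slope $a$ of a random interior vertex, and the incumbent is updated with $w^-(a)$. Each of the two new slabs $U$ *survives*, and becomes active, if $(1+\varepsilon_r)\,\mathrm{lb}(U)$ is less than the incumbent. If not, it is *eliminated*.

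The number of stages is one more than the number of survivors. By general position, the short side of a survivor can be taken to be a splitting slope.

As in the original analysis, our upper bounds assume that an active slab is chosen with probability proportional to its number of interior vertices. Equivalently, all $V=\binom n2$ vertices are examined in random order, and a vertex *triggers* a stage if it is interior to an active slab. Active slabs without interior vertices are swept last.

### 2.2. Certificates

The pruning test in effect turns a strip through a range of slopes and counts the points that it touches. Given a strip $\sigma(a,b,h)$, a slab $U$ containing $a$, and a *pivot* $x_0\in\mathbb R$, define the *trace* as
$$\bigcup_{u\in U}\sigma\bigl(u,\ b-x_0(u-a),\ h\bigr).$$
If $U\supseteq[a-\delta,a+\delta]$, the trace contains every point with
$$-\delta|x-x_0|\le y-ax-b\le h+\delta|x-x_0|.\tag{1}$$

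Call $U$ *clear* if every strip with slope in $U$ and height less than $\hat w^-/(1+\varepsilon_r)$ has some pivot for which its trace contains fewer than $k$ points. The pivot may depend on the strip and on all of $S$.

A *certificate* is a partition of the slope axis into slabs, each of which is clear or has at most $c_0n$ interior vertices. Let $\mathrm{cert}(S)$ be the least number of slabs in a certificate. All our lower bounds are bounds on $\mathrm{cert}(S)$, so they cover every test that eliminates only clear slabs.

**Lemma 1.** *Every eliminated slab is clear. Hence every run makes at least $\mathrm{cert}(S)-1$ splits, however the slabs and splitting slopes are chosen.*

**Proof.** The incumbent is never less than $\hat w^-$. It therefore suffices to find a pivot for a strip $\sigma(a,b,h)$ with $a\in U$ and $h<\mathrm{lb}(U)$. In the dual plane, we need a linear function $L$ with $L(a)=b$ such that fewer than $k$ lines meet the parallelogram between $L$ and $L+h$ over $U$.

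If $b>L_n(a)$, an upward translate of $L_n$ gives a parallelogram that meets no line. Otherwise let $j$ be least with $L_j(a)\ge b$. If $j=1$, let $L$ be a downward translate of $L_1$. If $j>1$, let $L=(1-t)L_{j-1}+tL_j$ for the appropriate $0<t\le1$. A line strictly below $L_j$ at both sides is on or below $L_{j-1}$ there, so it is strictly below $L$ throughout $U$.

Let $j'\ge j$ be greatest such that $L_{j'}-L_j\le h$ at one side or the other. A line strictly above $L_{j'}$ at both sides is on or above $L_{j'+1}$, and so it is strictly above $L+h$. Thus only lines counted by $(j,j')$ meet the parallelogram. There are fewer than $k$ of these, because $h<\mathrm{lb}(U)$. □

### 2.3. Exchanges of lines

If a witness contains few lines, many lines must change places across one of its ends. The next lemma refines the counting in Lemma 10 of Mount et al. (2007).

**Lemma 2.** *Let $I=[e_j(a),e_{j'}(a)]$ be a witness for $U$, and let $a'$ be the other side. Suppose that $I$, extended by $s\ge0$ at each end, meets at most $k-m$ lines at $a$, where $m>0$. After reflecting the vertical axis if necessary, there are sets of lines $X$ and $Y$, with $|X|\ge m/2$ and $|Y|\ge m/4$, such that*
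$$r(a)>e_{j'}(a)+s,\quad r(a')\le e_{j'}(a')\qquad(r\in X),$$
$$r(a)\le e_{j'}(a),\quad r(a')\ge e_{j'}(a')\qquad(r\in Y).$$
*In particular $U$ contains at least $m^2/8$ vertices, and at least $m^2/8-1$ interior vertices.*

**Proof.** At least $m$ counted lines miss the extended interval. We may assume that at least half of them pass above it, and we let $X$ consist of these. Since they are counted, they are on or below $e_{j'}(a')$ at $a'$.

Among the $j'$ lowest lines at $a$, let $Y$ consist of those on or above $e_{j'}(a')$ at $a'$. Fewer than $j'$ lines are strictly below $e_{j'}(a')$, and at most two pass through it. Hence
$$j'-|Y|+\max\{0,|X|-2\}\le j'-1,$$
which gives $|Y|\ge\max\{1,|X|-1\}\ge|X|/2$. Every line of $X$ meets every line of $Y$ in $U$. None of these crossings is at $a$, and at most one is at $a'$. □

## 3. Analysis of the worst case

**Theorem 1.** (a) *On every input, the expected number of stages is*
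$$O\left(\min\left\{n,\ \frac1{(q\varepsilon_q)^2},\ \frac{\log^2n}{q^2\varepsilon_q\varepsilon_r}\right\}\right).$$
(b) *If $q\le1/2$, $nq\ge100$ and $\varepsilon_q\le1/20$, there is a set $S$ of $n$ points in general position with*
$$\mathrm{cert}(S)=\Omega\left(\min\left\{n,\ \frac1{(q\varepsilon_q)^2},\ \frac1{q^2\varepsilon_q\varepsilon_r}\right\}\right).$$

For fixed $q$ and $\varepsilon_q>0$, part (a) improves the expected running time from $O(n\log^2n)$ to $O(n\log n)$. Part (b) shows that residual error alone gives no asymptotic gain in the worst case.

Throughout this section let $D=k-k^-+1$. Then $D\ge1$ and $nq\varepsilon_q<D<nq\varepsilon_q+2$.

### 3.1. Upper bound

Let $\omega$ be the least value of $w^-$ at the vertices that have triggered stages so far. It is at least the incumbent. When a slab survives, its witness $I$ and short side $a$ therefore satisfy
$$(1+\varepsilon_r)|I|<\omega\le w^-(a).\tag{2}$$
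So $I$ meets at most $k-D$ lines, and by Lemma 2 the slab has at least $D^2/8-1$ interior vertices.

The splitting tree is part of a random binary search tree on the $V$ vertices. Such a tree has $O(V/m)$ subtrees of size at least $m$, in expectation. Taking $m=c_0n$ bounds the expected number of splits by $O(n)$. For $D\ge4$, taking $m=D^2/8-1$ bounds the expected number of survivors by $O(n^2/D^2)$, and for smaller $D$ this follows from the bound $O(n)$. This proves the first two bounds in (a).

For the third bound, we measure how far the lines move relative to one another.

**Lemma 3.** *Let $\varepsilon_r>0$. A family of slabs with disjoint interiors that satisfy (2) with the same $\omega$ has $O(n^2/(kD\varepsilon_r))$ members.*

**Proof.** A slab whose witness meets at most $k/2$ lines contains at least $k^2/32$ vertices, by Lemma 2. There are $O(n^2/k^2)$ such slabs, which is within the bound because $D\le k$.

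Consider any other slab, and put $s=\varepsilon_r\omega/4$. Since $\varepsilon_r\le1$, (2) gives $|I|+2s<\omega$. Thus Lemma 2 applies with $m=D$. For each line $r_0$ that meets $I$, put
$$t=e_{j'}(a)-r_0(a)\in[0,\omega],\qquad t'=e_{j'}(a')-r_0(a').$$
If $t'\le t+s/2$, then $r-r_0$ traverses $[t+s/2,t+s]$ within the slab for every $r\in X$. Otherwise $r-r_0$ traverses $[t,t+s/2]$ for every $r\in Y$. Both intervals lie in $[0,2\omega]$.

For each ordered pair of lines, truncate their difference to $[0,2\omega]$. These functions are monotone, so their total variations sum to at most $2\omega n^2$. The slab accounts for at least $(k/2)(D/4)(s/2)=kD\varepsilon_r\omega/64$ of this sum. □

We bound the number of values of $\omega$ as in Lemma 9 of Mount et al. (2007). Consider the set of vertices interior to active slabs at which $w^-<\omega$. This set only shrinks. Each change of $\omega$ is caused by a uniformly random member, and at least halves the set with probability at least $1/2$.

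With probability $1-O(n^{-3})$, therefore, $\omega$ takes $O(\log n)$ values. With the same probability the search tree has depth $O(\log n)$. The survivors without surviving children have disjoint interiors, and every other survivor is an ancestor of one of them. Lemma 3 now gives $O(n^2\log^2n/(kD\varepsilon_r))$ survivors. Since there are never more than $O(n^2)$ stages, this proves (a).

### 3.2. Lower bound

The example has two columns of points. In the dual plane, a row of equally spaced bundles of lines slides across a row of stationary lines. No short strip contains three bundles. Many short strips nearly do, and turning one of them about any pivot picks up the missing number of points.

Put
$$G=\min\left\{\left\lceil\frac1{\varepsilon_r}\right\rceil,\left\lfloor\frac k{14D}\right\rfloor\right\},\quad K=k-(2G+5)D,\quad \mu=\left\lfloor\frac{3n}{5k}\right\rfloor,\quad \nu=\left\lfloor\frac n{6D}\right\rfloor.$$
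The hypotheses give $D\le k/14$ and $k\le3n/5$. Hence $G\ge1$, $K\ge k/2$, $\mu\ge1$ and $\nu\ge3$. For the moment we allow repeated points.

- A *block* has $D$ points at each integer height from $-G$ to $2G+1$. It has $K$ more points, divided as evenly as possible among the heights $1,\dots,G$. Place $\mu$ blocks on the line $x=0$, raising the $i$th by $iH$, where $H=(\nu+6)G$.
- On the line $x=1$, place a *bundle* of $2D$ points at each height $jG$, for $1\le j\le\nu$.

A block has at most $15k/14$ points, so at most $9n/14+n/3<n$ points have been used. Put the rest on $x=0$, far from the blocks and from one another.

A strip of height less than $2G$ meets at most one block, at most $2G$ of its heights, and at most two bundles. It contains at most $K+2GD+4D=k-D<k^-$ points. Hence $\hat w^-\ge2G$.

Call a slope *critical* if it has the form
$$a=jG-iH-t,\qquad 1\le i\le\mu,\quad 2\le j\le\nu-1,\quad t\in\{1,\dots,G\}.$$
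These are $\mu(\nu-2)G=\Omega(n^2G/(kD))$ distinct integers. At such a slope, the dual lines of bundle $j$ cross those at height $t$ of block $i$. This creates at least $2D\lfloor K/G\rfloor\ge kD/(2G)$ vertices.

Now consider the strip $\sigma(a,\ iH+t-G+1,\ 2G-2)$. Its height is less than $2G/(1+\varepsilon_r)$, because $\varepsilon_r(G-1)<1$. It contains
$$K+(2G-1)D+2D=k-4D$$
points. Take its trace over $[a-5,a+5]$ with any pivot $x_0$, and apply (1).

- If $|x_0|\ge1/2$, the trace includes two more heights of the block at each end.
- Otherwise $|1-x_0|\ge1/2$, and the trace includes bundles $j-1$ and $j+1$.

In either case the trace gains $4D$ points. So no clear slab contains $[a-5,a+5]$.

A slab contains at most 12 integers within distance 5 of its sides. Each slab of a certificate therefore contains at most $12+2c_0nG/(kD)$ critical slopes, and
$$\mathrm{cert}(S)=\Omega\bigl(\min\{n,\ n^2G/(kD)\}\bigr).$$
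Since $G=\Theta(\min\{1/\varepsilon_r,k/D\})$, this is the bound in (b) when $nq\varepsilon_q\ge1$. Otherwise $D\le2$, and the bound is $\Omega(n)$.

It remains to reach general position. Number the points and move the $i$th by $\gamma^i$ horizontally and by a generic amount at most $\gamma$ vertically, where $\gamma$ is sufficiently small. For $|a|\le\gamma^{-1/2}$, every $r_p(a)$ changes by $O(\gamma^{1/2})$. The strict inequality for the height and the margin in (1) absorb this change.

For $|a|>\gamma^{-1/2}$, the dual lines of the two columns are far apart. With at most one exception, each line is then either displaced by $O(\gamma^{1/2})$ or far from every other line. A strip of height $2G-O(\gamma^{1/2})$ with such a slope contains at most $\max\{K+2GD,4D\}+1\le k-D$ points. Thus $\hat w^-\ge2G-O(\gamma^{1/2})$, and the argument still applies. This completes the proof of Theorem 1.

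## 4. Random inputs

From now on $q\in(0,1)$ is fixed, and $S$ consists of $n$ independent points from a fixed distribution $P$. The errors $\varepsilon_q$ and $\varepsilon_r$ may depend on $n$. Positive constants $c,C$ and implied constants depend only on $P$, $q$ and $c_0$. We assume that $n$ is sufficiently large, and we write
$$\zeta=(\log n)/n.$$

### 4.1. Distributions

Call $P$ *regular* if it has a bounded density on $[-1,1]\times J$ that is bounded away from zero on compact subsets, where $J$ is a closed interval, possibly $\mathbb R$.

Let $M(a,b,h)=P(\sigma(a,b,h))$ be the *mass* of a strip. Let $w^*$ be the least height of a strip of mass $q$, and call the strips that attain it *optimal*. A regular distribution is

- *smooth* if $M$ is twice continuously differentiable near every optimal strip;
- *nondegenerate* if it is smooth, the optimal strip is unique, and the Hessian of $M$ in $(a,b)$ is negative definite there;
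- *flat* if the slopes of optimal strips include an interval of positive length.

The uniform distribution on $[-1,1]^2$ is flat. Indeed $w^*=2q$, and every slope with $|a|\le1-q$ has an optimal strip.

For a nondegenerate example, let $\varphi$ be a centered Gaussian density. Consider a density $\alpha+\beta\varphi(y-a_0x-b_0)$ on $[-1,1]\times J$, with $\alpha\ge0$ and $\beta>0$. Assume that the strip of mass $q$ centered on $y=a_0x+b_0$ avoids the horizontal edges of the support.

This strip is a superlevel set of the density, and no strip of equal height has greater area in the support. So it is the unique optimal strip. The Hessian there is the quadratic form
$$(s,t)\mapsto2\beta\varphi'(w^*/2)\int_{-1}^1(sx+t)^2\,dx,$$
which is negative definite.

With $\alpha=0$ and $J=\mathbb R$, this is the Gaussian linear model with uniform abscissas. With $J=[-1,1]$, it is the *line + unif* model of Mount et al. (2007), with the inliers conditioned to lie in the square, for lines that satisfy the stated assumption.

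### 4.2. Basic estimates

Let $P$ be regular. For bounded $h$, the mass tends to zero as $|a|+|b|\to\infty$. So we may fix $A$ such that every strip of height at most $w^*+1$ and mass at least $q/4$ has $|a|<A-1$. Those of these strips with mass at most $(1+q)/2$ form a compact set $\mathcal K$.

**Lemma 4.** *There is $c>0$ such that the following hold for every $\sigma=\sigma(a,b,h)\in\mathcal K$ and $0<u\le c$.*

(i) *Moving both boundaries outward by $u$ adds mass at least $cu$.*

(ii) *For every pivot, the trace over $[a-u,a+u]$ has mass at least $cu$ outside $\sigma$.*

(iii) *If $(a',b')$ is within distance $c$ of $(a,b)$, the symmetric difference of $\sigma$ and $\sigma(a',b',h)$ has mass at least $c|a-a'|$.*

**Proof.** The mass of $\sigma$ is strictly between 0 and 1, so one boundary passes through the interior of the support. Some disk centered on this boundary avoids the other boundary and has density bounded below. By compactness, its radius and the lower bound can be chosen uniformly over $\mathcal K$.

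Within the disk, each set in question contains a region whose vertical thickness is $u$, $u|x-x_0|$ or $|(a-a')x+b-b'|$, respectively, truncated at a constant. Integrating over an interval of $x$ of constant length gives the three bounds. □

We use the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al., 2005, Section 5.1). For a class of sets of finite VC dimension, with probability at least $1-n^{-3}$ every set $R$ in the class satisfies
$$\left|\frac{|S\cap R|}n-P(R)\right|\le C\left(\sqrt{P(R)\zeta}+\zeta\right).\tag{3}$$
We apply it to Boolean combinations of a fixed, sufficiently large number of halfplanes, and call $S$ *typical* if (3) holds. A typical set has three properties.

**(F1)** Every strip of height $u$ contains $O(n(u+\zeta))$ points.

**(F2)** A slab of length $u$ contains $O(n^2(u+\zeta))$ vertices. If it lies in $[-A,A]$ and $u\ge C\zeta$, it has $\Omega(n^2u)$ interior vertices.

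**(F3)** $|\hat w-w^*|=O(\sqrt\zeta)$ and $\hat w^-\ge w^*-O(\varepsilon_q+\sqrt\zeta)$.

Property (F1) follows from (3) and the bounded density. For (F2), consider the double wedge formed by the lines through a data point with slopes in the slab. It has mass $O(u)$. If the slab lies in $[-A,A]$, it has mass $\Omega(u)$ for each of the $\Omega(n)$ data points in a fixed disk interior to the support. Now apply (3) and sum over the data points.

For (F3), Lemma 4(i) shows that for small $u$ some strip of height $w^*+2u$ has mass at least $q+cu$. It also shows that every strip of height $w^*-2u$ has mass at most $q-cu$. Again apply (3).

## 5. Lower bounds for random inputs

**Theorem 2.** *Let $P$ be regular and let $\varepsilon=\varepsilon_q+\varepsilon_r$. With probability at least $1-n^{-3}$,*

(a) *if $P$ is smooth, then $\mathrm{cert}(S)=\Omega(\min\{(n/\log n)^{1/3},\varepsilon^{-1/2}\})$;*

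(b) *if $P$ is flat, then $\mathrm{cert}(S)=\Omega(\min\{(n/\log n)^{1/2},\varepsilon^{-1}\})$.*

The reason for (a) is that tilting the best strip by $t$ loses only about $nt^2+\sqrt{nt}$ points, whereas a trace over a slab of length $u$ gains about $nu$. When $t$ is about $n^{-1/3}$, clear slabs can therefore have length only about $n^{-2/3}$.

Assume that $S$ is typical. We may also assume that $\varepsilon$ is less than a small constant, since otherwise the theorem is trivial.

**Lemma 5.** *Let $\zeta^{2/3}\le\eta\le c$. Suppose that a strip in $\mathcal K$ with slope $a$ has height less than $\hat w^-/(1+\varepsilon_r)$ and contains at least $k-n\eta$ points. Then every certificate has a side within distance $C\eta$ of $a$.*

**Proof.** Suppose that one slab contains $[a-C\eta,a+C\eta]$. If $C$ is large enough, Lemma 4(ii) and (3) show that every trace gains at least $n\eta$ points. So the slab is not clear. By (F2) it has $\Omega(n^2\eta)$ interior vertices, which is more than $c_0n$. □

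**Proof of Theorem 2.** (a) Put $\eta=\varepsilon+\zeta^{2/3}$. Let $\sigma(\hat a,\hat b,\hat w^-)$ contain at least $k^-$ points. Its mass is at least $q-O(\varepsilon+\sqrt\zeta)$, and its height is at most $w^*+O(\sqrt\zeta)$. By compactness it is close to an optimal strip, so the second derivatives of $M$ are bounded in a fixed neighborhood of it.

For each $0\le t\le\sqrt\eta$, it follows that one of the two strips $\sigma(\hat a\pm t,\hat b,\hat w^-)$ has mass at least $M(\hat a,\hat b,\hat w^-)-O(\eta)$. Its symmetric difference with the original strip has mass $O(\sqrt\eta)$. Apply (3) to the two parts of this difference. Since $\zeta\le\eta^{3/2}$, the error is $O(\eta)$, and so the tilted strip contains at least $k-O(n\eta)$ points.

Lower its top boundary by $O(\eta)$ to make its height less than $\hat w^-/(1+\varepsilon_r)$. By (F1), this loses $O(n\eta)$ more points. Lemma 5, with a constant multiple of $\eta$, now places a side within $O(\eta)$ of $\hat a+t$ or of $\hat a-t$. This holds for every $t\le\sqrt\eta$, so there are $\Omega(\eta^{-1/2})$ sides.

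(b) Put $\eta=\varepsilon+\sqrt\zeta$. For each slope in a fixed interval, take an optimal strip and lower its top by $C\eta$. By (F3), its height is then less than $\hat w^-/(1+\varepsilon_r)$ if $C$ is large. By (3) and (F1), it contains at least $k-O(n\eta)$ points. Lemma 5 gives $\Omega(1/\eta)$ sides. □

## 6. Upper bounds for random inputs

**Theorem 3.** *Let $P$ be regular and let $\varepsilon=\varepsilon_q+\varepsilon_r$. The expected number of stages, over the sample and the algorithm's random choices, is*
$$O\bigl(\min\{n^{1/2},\varepsilon^{-1}\}\log^6n\bigr).$$
*If $P$ is nondegenerate, it is*
$$O\bigl(\min\{n^{1/3},\varepsilon^{-1/2}\}\log^6n\bigr).$$

The main task is to show that sampling noise leaves few slopes nearly tied for the optimum, even when many are tied under $P$. We first do this for strips of a fixed height, then pass to the random height $\hat w$, and finally count the stages.

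### 6.1. Near ties at a fixed height

Write $\theta=(a,b)$, and let $N(\theta,h)$ be the number of points in $\sigma(a,b,h)$. Let $\Theta$ be a closed disk of radius $r$ about a point $\theta_0$ with $M(\theta_0,w^*)\ge3q/4$. We take $r$ to be at most a small constant, and $h=w^*+O(\sqrt\zeta)$.

The strips of height $h$ with parameters in $\Theta$ then have a common intersection, the *core*, of mass at least $q/2$. The complement of their union, the *exterior*, has mass at least $(1-q)/2$. Lemma 4(iii) applies to any two of them.

Put $Z(h)=\max_{\theta\in\Theta}N(\theta,h)$. Let $\rho_g(h)$ be the diameter of the set of slopes of those $\theta\in\Theta$ with $N(\theta,h)\ge Z(h)-g$. Finally, put
$$W(\theta)=N(\theta,h)-nM(\theta,h),\qquad R=\sup_\Theta W-\inf_\Theta W.$$
By (3), $\mathbb ER=O(n\sqrt{r\zeta})$ whenever $r\ge\zeta$.

The idea of the next lemma is to add a few fresh points. If two quite different strips are nearly tied, we can keep whichever receives more of them. Frequent near ties would thus make the expected maximum grow faster than is possible.

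**Lemma 6.** *For fixed $h$ and $g\ge1$,*
$$\mathbb E\rho_g(h)=O\left(\frac gn\,(g+\mathbb ER\cdot\log n)\right).$$

**Proof.** We suppress $h$. Let $C_1$ be a large constant, fix $\rho$ with $2C_1g^2/n\le\rho\le1$, and put $s=\lceil C_1g^2/\rho\rceil\le n$. Draw $s$ more independent points. Let $N'$ count these, and let $Z^+=\max_\Theta(N+N')$.

By exchangeability, a best strip for all $n+s$ points has on average a fraction $n/(n+s)$ of its points among the first $n$. Hence
$$\mathbb EZ^+\le(1+s/n)\,\mathbb EZ.\tag{4}$$

Let $\theta_1$ maximize $N$, and let $B$ be the event $\rho_g>\rho$. On $B$, choose $\theta_2$ with $N(\theta_2)\ge Z-g$ whose slope differs from that of $\theta_1$ by more than $\rho/2$. Both choices depend only on $S$. With $Y=N'(\theta_2)-N'(\theta_1)$, we have
$$Z^+\ge Z+N'(\theta_1)+\mathbf 1_B\,(Y-g)_+.$$
Take expectations and use (4). Since $\mathbb EW(\theta_0)=0$, this gives
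$$\mathbb E\bigl[\mathbf 1_B(Y-g)_+\bigr]\le\frac sn\,\mathbb EW(\theta_1)\le\frac sn\,\mathbb ER.\tag{5}$$

Now condition on a sample $S$ in $B$. Then $Y$ is a sum of $s$ independent, identically distributed variables with values in $\{-1,0,1\}$. Each is zero with probability at least $q/2$, and by Lemma 4(iii) it is nonzero with probability $\Omega(\rho)$. Its variance is therefore $\Omega(\rho)$.

Let $Y'$ be an independent copy of $Y$, and let $v=\mathbb E(Y-Y')^2=\Omega(s\rho)$. For $C_1$ large we have $v\ge1$, and so $\mathbb E(Y-Y')^4=O(v^2)$. Hölder's inequality gives $\mathbb E|Y-Y'|=\Omega(\sqrt v)$. Consequently $\mathbb E|Y|\ge\frac12\mathbb E|Y-Y'|\ge5g$ for $C_1$ large. Also,
$$\mathbb EY=s\bigl(M(\theta_2)-M(\theta_1)\bigr)\ge-\frac sn(g+R).$$
It follows that
$$\mathbb E(Y-g)_+\ge\frac{\mathbb E|Y|+\mathbb EY}2-g\ge g-\frac{sR}{2n}.$$

Average over $S$ and compare with (5). This yields $g\Pr(B)\le(3s/2n)\,\mathbb ER$, that is,
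$$\Pr(\rho_g>\rho)=O\bigl(g\,\mathbb ER/(n\rho)\bigr).$$
Integrating over $\rho$ proves the lemma. □

### 6.2. Nearly optimal slopes

**Lemma 7.** *There is a constant $\delta_0>0$ such that for $\zeta\le\delta\le\delta_0$ and typical $S$, the set $\{a:w(a)\le\hat w+\delta\}$ is covered by $O(1)$ intervals whose total length $\ell(\delta)$ satisfies*
$$\mathbb E\ell(\delta)=O\left(\frac{\delta\log^{5/2}n}{\max\{\delta,\zeta^{1/2}\}}\right).$$
*If $P$ is nondegenerate, the denominator can be replaced by $\max\{\delta^{1/2},\zeta^{1/3}\}$. Here we set $\ell(\delta)=0$ for atypical $S$.*

**Proof.** Put $g=Cn\delta$, and call $\theta$ a *contender* if $N(\theta,\hat w)\ge k-g$. By (F1), every slope in question is the slope of a contender. No strip of height less than $\hat w$ contains $k$ points, so (F1) also gives
$$N(\theta,h)\le k+O(g)\qquad\text{for all }\theta\text{ and all }h\le\hat w+g/n.\tag{6}$$

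We first locate the contenders. By (3) and (F3), each satisfies $M(\theta,w^*)\ge q-O(\delta+\sqrt\zeta)$. They are therefore covered by a fixed finite family of disks $\Theta$ of constant radius, as in Section 6.1. This proves the first bound when $\delta>\zeta^{1/2}$.

If $P$ is nondegenerate, with optimum $\theta^*$, then every contender is close to $\theta^*$. Put $u=|\theta-\theta^*|$. The gradient of $M(\cdot,w^*)$ vanishes at $\theta^*$, so Taylor's formula and (F3) give
$$M(\theta,\hat w)-M(\theta^*,\hat w)\le-cu^2+O(u\sqrt\zeta).$$
By (6), $N(\theta,\hat w)-N(\theta^*,\hat w)\ge-O(g)$. Comparing these by means of (3), we get $u^2=O(\sqrt{u\zeta}+\delta)$. Hence $u=O(\zeta^{1/3}+\delta^{1/2})$, which proves the second bound when $\delta>\zeta^{2/3}$.

In the remaining cases the contenders lie in $O(1)$ nonrandom disks of radius $r$, and $\delta=O(\sqrt{r\zeta})$. Here $r$ is constant in general, and $r=\Theta(\zeta^{1/3})$ in the nondegenerate case. Fix one disk, and let $d$ be the diameter of the set of slopes of its contenders. Put $d=0$ if it has none or if $S$ is atypical.

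Suppose that the disk has a contender, and let $\hat w\le h\le\hat w+g/n$. By (6), there is a constant multiple $g'$ of $g$ such that $|Z(h)-k|\le g'$ and $d\le\rho_{g'}(h)$. By (F3), all these heights lie in a nonrandom interval $T$ of length $O(\sqrt\zeta)$ about $w^*$. Thus
$$d\le\frac ng\int_T\rho_{g'}(h)\,\mathbf 1\bigl[|Z(h)-k|\le g'\bigr]\,dh.\tag{7}$$

Fix $h\in T$, and condition on the points that lie in neither the core nor the exterior. They determine $\rho_{g'}(h)$. They also determine $Z(h)$, apart from the number of points in the core. That number is binomial, with success probability bounded away from 0 and 1. It has $\Omega(n)$ trials, except with exponentially small probability. The indicator in (7) therefore has conditional expectation $O(g/\sqrt n)$.

Taking expectations in (7) and using Lemma 6, we obtain
$$\mathbb Ed=O\left(\frac ng\cdot\sqrt\zeta\cdot\frac g{\sqrt n}\cdot\delta\,n\sqrt{r\zeta}\,\log n\right)=O\left(\delta\sqrt{r/\zeta}\,\log^{5/2}n\right).$$
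The two values of $r$ give the two bounds. □

### 6.3. Counting the stages

**Proof of Theorem 3.** Since $|x|\le1$, the functions $r_p$ and $e_j$ are 1-Lipschitz, and $w$ is 2-Lipschitz. At the short side $a$ of a slab $U$, every counted line is thus within $2|U|$ of the witness. Hence
$$w(a)\le\mathrm{lb}(U)+4|U|,\qquad \max_Uw\le\mathrm{lb}(U)+6|U|.\tag{8}$$

Let *step $i$* be the examination of the $i$th vertex in the random order. With probability $1-O(n^{-3})$, for every $i$, each run of $CV(\log n)/i$ vertices that are consecutive in slope contains one of the first $i$. Assume this, and assume that $S$ is typical. The other outcomes contribute $o(1)$ to the expectation.

A slab that is created at step $i$, or is active after it, has none of the first $i$ vertices in its interior. In particular, splits occur only at steps $i=O(n\log n)$. Put $\delta_i=C_2(\log^2n)/i$ for a large constant $C_2$, so that $\delta_i\ge C\zeta$ at all these steps.

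The steps with $8\delta_i>\min\{\delta_0,1\}$ create $O(\log^2n)$ survivors. Consider a survivor $U$ created at a later step $i$. By (F2), every new or active slab that meets $[-A+1,A-1]$ then has length at most $\delta_i$.

We claim that the incumbent is at most $(1+\varepsilon_r)(\hat w+2\delta_i)$ when $U$ is tested. Look at the slab of the current partition that contains a minimizer of $w$.

- If it was swept, the incumbent is at most $\hat w$.
- If it was eliminated, the incumbent is at most $(1+\varepsilon_r)\hat w$.
- Otherwise its length is at most $\delta_i$, and one of its sides gave a height of at most $\hat w+2\delta_i$.

This proves the claim, and so $\mathrm{lb}(U)<\hat w+2\delta_i\le w^*+1$.

If $U$ missed $[-A+1,A-1]$, its witness would meet at most $k/2$ lines, by (3) and the choice of $A$. Lemma 2 would then give $U$ a constant fraction of all vertices, which is impossible this late. Therefore $|U|\le\delta_i$, and (8) shows that the slope $a_i$ of the $i$th vertex satisfies
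$$w(a_i)\le\hat w+8\delta_i.\tag{9}$$

The approximation errors prevent $U$ from being very short. At its short side $a$, survival and (8) give
$$4|U|>w(a)-\frac{w^-(a)}{1+\varepsilon_r}\ge\max\left\{w(a)-w^-(a),\ \frac{\varepsilon_r\hat w}2\right\}.$$
By (F1), $w(a)-w^-(a)\ge c\varepsilon_q-C\zeta$. Since $\delta_i\ge|U|$ and $\delta_i\ge\zeta$, it follows that
$$\delta_i=\Omega(\varepsilon+\zeta).\tag{10}$$

Given $S$, the $i$th vertex is uniformly distributed. By (F2), it satisfies (9) with probability $O(\ell(8\delta_i)+\zeta)$. Let $Q=\min\{n^{1/2},\varepsilon^{-1}\}$ in general, and $Q=\min\{n^{1/3},\varepsilon^{-1/2}\}$ in the nondegenerate case. For steps that satisfy (10), Lemma 7 bounds the expectation of this probability by $O(Q\,\delta_i\log^{5/2}n)$.

Each step creates at most two survivors, and $\sum_i\delta_i=O(\log^3n)$. The expected number of stages is therefore $O(Q\log^{11/2}n)$. □

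## 7. Concluding remarks

On regular distributions, exact slope decomposition runs in subquadratic expected time whether or not the data contain a line. Sampling noise separates the best strip from most of its competitors, and that is enough for pruning. A nondegenerate line lowers the exponent of the running time from $3/2$ to $4/3$. On smooth distributions, no choice of splitting slopes or pivots can bring the number of slabs below order $(n/\log n)^{1/3}$.

These results are consistent with the small stage counts reported by Mount et al. (2007). Their experiment on the dependence on $\varepsilon_q$ used $n=5000$, for which $n^{1/3}$ is only about 17. They also noticed that the two errors had similar effects on the running time. In our bounds for random inputs, the errors enter only through their sum.

Several questions remain. We have not determined the correct powers of $\log n$, and our constants for random inputs depend on the distribution. It would be useful to know how the number of stages grows when a random sample is contaminated by a given number of adversarial points. One may also ask whether, in the nondegenerate case, the number of stages of the exact algorithm divided by $n^{1/3}$ has a limiting distribution.
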